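\documentclass[10pt,a4paper]{llncs}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,xspace,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Greedy}{\textsc{Greedy}\xspace}
\newcommand{\PG}{\textsc{PrioGreedy}\xspace}
\newcommand{\PGo}{\textsc{PrioGreedy}$_\text{original}$\xspace}
\newcommand{\PC}{\textsc{PrioCenter}\xspace}
\newcommand{\Alg}{\textsc{Alg}\xspace}
\newcommand{\Opt}{\textsc{Opt}\xspace}

\begin{document}
\title{Short Proofs for Buffer Minimization with Conflicts\\ on Four Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study online \emph{buffer minimization with conflicts} when the optimal buffer size is known in advance. Load arrives on machines that form the vertices of a graph, adjacent machines cannot run together, and the largest backlog is to be kept small. Haas, Schmitt and van Stee completed the list of competitive ratios for graphs with four vertices in the flow model, where load arrives continuously. Their hardest case is the ratio $4/3$ for $K_3+e$, the triangle with a pendant edge.

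We prove this bound for their algorithm in about half a page, using one potential function. The same method gives short, self-contained proofs of the upper bounds for their other graphs.

For the original model, where load arrives in blocks, they showed that the ratio of $K_3+e$ lies between $13/6$ and $9/4$. We show that it is exactly $9/4$.
\end{abstract}

\section{Introduction}

Two machines that need the same resource have to take turns, and the work of the waiting machine piles up. In the buffer minimization problem such pairs are the edges of a \emph{conflict graph}. Each machine receives its own load and keeps it in a buffer. At any moment an independent set of machines may run, each at speed $1$. An online algorithm is told that buffers of size $1$ would suffice with full knowledge of the input. The buffer size it needs without this knowledge is its (weak) \emph{competitive ratio}. In the \emph{original model} load comes in blocks of arbitrary size. In the \emph{flow model} each machine receives load at rate $0$ or $1$.

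The main result of Haas, Schmitt and van Stee~\cite{HSS} gives the ratio in the flow model for every connected graph with four vertices other than the path, which was already known. Most of the difficulty lies in the graph $K_3+e$, a triangle $m_1m_2m_3$ with an extra edge $m_3m_4$. Their analysis of it takes four lemmas. It introduces critical intervals, traces the schedule back to a time before such an interval begins, and then counts the arrivals inside the interval.

We show that it is enough to look at a single moment. Let $d_i$ be the online load of $m_i$ minus its offline load. We check that
\[
d_3+\max\bigl\{d_1+d_2,\ d_1-\tfrac23,\ d_2-\tfrac23,\ d_4-\tfrac13,\ -\tfrac13\bigr\}
\]
cannot grow while it is positive. The check uses neither the history of the schedule nor the arrivals, and the bound $4/3$ follows in a few lines.

\subsection{Related Work}
The problem is due to Chrobak et al.~\cite{CCINSW}. In the original model they show that \Greedy has the optimal ratio $H_n=1+\frac12+\dots+\frac1n$ on $K_n$, and ratio at most $H_{k-1}+1$ on complete $k$-partite graphs. Our analysis of \Greedy adapts their idea of bounding the delay of a clique in terms of the loads around it.

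H\"ohne and van Stee~\cite{HS} study paths and define the flow model. For $P_4$ they obtain the ratios $4/3$ in the flow model and $9/4$ in the original model. Their lower bound in the original model uses a stream of small jobs to keep several offline schedules possible. We borrow this device in Theorem~\ref{thm:origLB}.

All algorithms below come from~\cite{CCINSW} and~\cite{HSS}. The lower bounds for the flow model are condensed from~\cite{HSS}, where the construction for $k$-partite graphs is credited to Chrobak. Invariants on sums of delays are also the main tool of~\cite{HSS}. For $K_3+e$ in the flow model, that paper maintains $d_1+d_2+d_3\le0$ and $d_3+d_4\le\frac13$. Along the way it bounds $d_3$ and $d_1+d_2$, and it uses that $d_2+d_3$ does not grow in a critical interval. Our contribution is to add the invariants $d_1+d_3\le\frac23$ and $d_2+d_3\le\frac23$, which give a system that can be verified all at once. The tool for this, a potential that is a maximum of linear functions, is standard in the study of fluid queues; see for instance~\cite{DW}.

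\subsection{Results}
We give a new proof of the following theorem.

\begin{theorem}[Haas, Schmitt and van Stee~\cite{HSS}]\label{thm:main}
In the flow model, the weak competitive ratios of $K_4$, $K_{1,3}$, $C_4$, $K_4-e$ and $K_3+e$ are $\frac{19}{12}$, $1$, $\frac32$, $\frac32$ and $\frac43$, respectively. They are attained by deterministic algorithms, and randomization does not improve them.
\end{theorem}

The central case is Theorem~\ref{thm:flowUB}. Its proof needs only Section~\ref{sec:prelim} and the notation at the start of Section~\ref{sec:paw}. Table~\ref{tab:results} lists everything we prove. No proof relies on a result from the papers above.

\begin{table}[ht]
\caption{Bounds on the weak competitive ratio. Here $\mu$ counts the classes of size one in a complete partite graph. The bold entry is new and improves on $13/6$. The other bounds appear in~\cite{HSS}.}
\label{tab:results}
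\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lllll}
Model & Graph & Lower bound & Upper bound & Theorems\\ \hline
Flow & $K_n$, $n\ge2$ & $H_n-\frac12$ & $H_n-\frac12$ & \ref{thm:greedy}, \ref{thm:partiteLB}\\
 & $K_{1,n-1}$ & $1$ & $1$ & \ref{thm:center}\\
 & complete bipartite, $\mu=0$ & $3/2$ & $3/2$ & \ref{thm:greedy}, \ref{thm:partiteLB}\\
 & complete $k$-partite, $k\ge3$ & $H_{k-1}-\frac12+\min\{\frac{k-\mu}{k-1},1\}$ & $H_{k-1}+\frac12$ & \ref{thm:greedy}, \ref{thm:partiteLB}\\
 & $K_4-e$ & $3/2$ & $3/2$ & \ref{thm:partiteLB}, \ref{thm:center}\\
 & $K_3+e$ & $4/3$ & $4/3$ & \ref{thm:main}, \ref{thm:flowUB}\\ \hline
Original & $K_3+e$ & $\mathbf{9/4}$ & $9/4$ & \ref{thm:origUB}, \ref{thm:origLB}
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Inputs are finite, and all buffers are empty at time $0$. We write $a_i$ for the load of machine $m_i$ under the online algorithm \Alg, and $z_i\in[0,1]$ for its load under an offline schedule \Opt. The \emph{delay} of $m_i$ is $d_i=a_i-z_i$. We constantly use
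\[
d_i\le a_i\le d_i+1 .
\]
\Alg is \emph{$R$-competitive} if its loads stay at most $R$ on every input that has such an offline schedule. It does not matter whether some $z_i$ is required to reach $1$, since any such input can be extended to force this.

As in~\cite{HSS}, a schedule may share time between independent sets. Let $s_i$ be the \emph{speed} of $m_i$, that is, the rate at which \Alg actually removes load from it. For a set $K$ we write $a(K)$, $d(K)$ and $s(K)$ for the sums over $K$. In every schedule the total speed of a clique is at most $1$. We call a clique $K$ \emph{busy} if $s(K)=1$. Statements about speeds and derivatives are meant for almost all times.

Each algorithm is a rule that selects an independent set from the current loads. Empty machines are dropped from the selection. At a tie the rule may alternate rapidly between several sets, which results in time sharing. We require only that the speed vector is a convex combination of sets that the rule selects at load vectors arbitrarily close to the current one.\footnote{This is a usual way to interpret a discontinuous rule, cf.~\cite{Fil}. Such an online schedule always exists. At each multiple of $1/N$, apply the rule to the loads rounded down to multiples of $1/N$, and run the selected set for time $1/N$. The work done on each machine is a $1$-Lipschitz function of time, so it converges locally uniformly as $N\to\infty$ along a fixed ultrafilter. The limit up to time $t$ depends only on the input up to time $t$. Near a time $t$ at which no block arrives, the approximations with large $N$ use only sets that are selected arbitrarily close to $a(t)$. Hence the limiting speed vector at $t$ lies in their convex hull.}
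Thus whatever the rule does because of strict inequalities between loads, the schedule does as well. Our proofs use nothing more, so we omit the tie-breaking clauses of~\cite{HSS}.

Arrivals cancel in $a_i-z_i$. Hence in both models the delays are Lipschitz functions of time that start at $0$, and a busy clique $K$ has $d(K)'\le0$.

\begin{lemma}\label{lem:max}
Let $\Phi=\max_K\,(d(K)-b_K)$, where $K$ ranges over a family of cliques and the $b_K\ge0$ are constants. Call $K$ \emph{active} when it attains the maximum. If some active clique is busy whenever $\Phi>0$, then $\Phi\le0$ at all times.
\end{lemma}
\begin{proof}
At almost every time, $\Phi$ and all delays are differentiable. If $K$ is active at such a time, then $\Phi-d(K)$ has a minimum there, so $\Phi'=d(K)'$. Therefore $\Phi'\le0$ wherever $\Phi>0$. A Lipschitz function with this property and with $\Phi(0)\le0$ never becomes positive, as one sees by integrating from its last zero. \qed
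\end{proof}

In particular, a single bound $d(K)\le b$ with $b\ge0$ holds if $K$ is busy whenever the bound is violated.

\subsection{Flow Model}
In the flow model the load of a machine cannot grow while it has speed $1$. This lets us pass from the delays of edges to the loads.

\begin{lemma}\label{lem:edge}
In the flow model, let $R\ge1$ and suppose that every edge always has delay at most $2R-2$. Suppose also that a machine has speed $1$ whenever its load is above $R$ and the loads of all its neighbors are below $R$. Then no load ever exceeds $R$.
\end{lemma}
\begin{proof}
If $a_u>R$, then $d_u>R-1$. Each neighbor $v$ then has $d_v<R-1$, so $a_v<R$. Hence $s_u=1$ and $a_u'\le0$. As before, $a_u-R$ never becomes positive. \qed
\end{proof}

In lower bounds, for either model, \Alg may be randomized and $a_i$ denotes the expected load. An oblivious adversary can compute these values, and an $R$-competitive algorithm keeps them at most $R$.

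\section{Complete Graphs and Complete Partite Graphs}

\Greedy repeatedly selects a most loaded machine among those not adjacent to an earlier choice. On a complete $k$-partite graph it therefore runs a whole class that contains a machine of maximum load. So a clique is busy if it has a nonempty machine in every such class.

\begin{theorem}\label{thm:greedy}
Let $k\ge2$. In the flow model, the ratio of \Greedy is at most $H_k-\frac12$ on $K_k$, and at most $H_{k-1}+\frac12$ on any complete $k$-partite graph.
\end{theorem}
\begin{proof}
Put $c=0$ if the graph is $K_k$ and $c=1-1/k$ otherwise, and let $b_j=j(c+H_k-H_j)$. We show for $j=k,k-1,\dots,2$ that all cliques of size $j$ have delay at most $b_j$, by applying Lemma~\ref{lem:max} to these cliques. Let $K$ be active with $d(K)>b_j$, and let $u$ be any machine of maximum load. We need a nonempty machine of $K$ in the class of $u$.

If $K$ misses this class, then $j<k$. Since $a_u\ge d(K)/j$, we get $d(K\cup\{u\})>b_j+b_j/j-1=b_{j+1}$, which was already excluded. So $K$ contains a machine $v$ of this class. Suppose that $a_v=0$. Then $v\ne u$, so $c=1-1/k$ and $(j-1)a_u\ge d(K)>jc\ge j-1$. This gives $d_u>0\ge d_v$. Replacing $v$ by $u$ increases the delay of $K$, although $K$ is active. Hence $a_v>0$, and $K$ is busy.

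Lemma~\ref{lem:edge} now applies with $R=1+b_2/2=H_k-\frac12+c$. \qed
\end{proof}

The lower bounds are built from \emph{rounds}. A round on a clique $K$ of size $j\ge2$ starts when \Opt has no load on $K$. All machines of $K$ receive flow for one time unit, and then nothing arrives for $j-2$ time units. This raises $a(K)$ by at least $1$. \Opt can end the round with load $1$ on any chosen machine of $K$ and no load on the others.

\begin{lemma}\label{lem:clique}
In the flow model, let \Alg be $R$-competitive. If at some time \Opt has no load on a clique $K$ of size $j\ge2$, then $R\ge a(K)/j+H_j-\frac12$.
\end{lemma}
\begin{proof}
Let $x=a(K)$. If $j=2$, let both machines receive flow for two time units. \Opt ends with load $1$ on each, and $2R\ge x+2$. If $j>2$, play a round on $K$, and let \Opt keep its load on the machine where \Alg ends with the least load. The other $j-1$ machines have average online load at least $(x+1)/j$, and induction applies to them. \qed
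\end{proof}

\begin{theorem}\label{thm:partiteLB}
Let a randomized algorithm be $R$-competitive in the flow model on a complete $k$-partite graph, where $k\ge2$ and $\mu$ classes have size one. Then $R\ge H_k-\frac12$. Moreover, $R\ge\frac32$ if $k=2$ and $\mu=0$, and $R\ge H_{k-1}-\frac12+\min\{\frac{k-\mu}{k-1},1\}$ if $k\ge3$.
\end{theorem}
\begin{proof}
The first bound is Lemma~\ref{lem:clique} at time $0$. For the others, fix $\eps\in(0,1)$ and play a round on a clique $K$ of size $k$. Suppose that it ends with $a_v\le1-\eps$ for some $v\in K$ whose class contains another machine $v'$. Then replace $v$ by $v'$ in $K$ and give $v'$ flow for one time unit. \Opt keeps its load on $v$ in the round and then runs $v$ and $v'$ together, so it is empty again. The value $a(K)$ gains at least $1$ in the round, loses at most $1-\eps$ in the replacement, and does not drop during the last time unit. We repeat with the new $K$.

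Since $a(K)\le kR$, some round ends with $a_v>1-\eps$ for all $k-\mu$ machines $v\in K$ in classes of size at least two. If $k=2$ and $\mu=0$, give both machines of $K$ flow for one more time unit. \Opt ends with load $1$ on each, and $2R\ge3-2\eps$. If $k\ge3$, let \Opt keep its load in a class of size one if there is one, and anywhere in $K$ otherwise. The other $k-1$ machines of $K$ carry online load at least $(1-\eps)\min\{k-\mu,k-1\}$, and we apply Lemma~\ref{lem:clique} to them. Finally let $\eps\to0$. \qed
\end{proof}

\section{Graphs with Four Vertices}

Theorems~\ref{thm:greedy} and~\ref{thm:partiteLB} settle $K_4$ and $C_4=K_{2,2}$. They also give the lower bound $\frac32$ for $K_4-e$, where $k=3$ and $\mu=2$. The lower bound $\frac43$ for $K_3+e$ is Lemma~\ref{lem:clique} applied to the triangle at time $0$, and the lower bound $1$ for $K_{1,3}$ is trivial. Three upper bounds remain.

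\subsection{$K_4-e$ and Stars}
These graphs consist of a clique $C$, the \emph{center}, and an independent set of \emph{outer} machines that are adjacent to all of $C$. We have $|C|=2$ for $K_4-e$ and $|C|=1$ for a star. Let $A$ be the largest load in the center and $B$ the largest outer load.

\medskip
\begin{algorithm}[H]
\eIf{$A=0$ or $B>\max\{1,A\}$}{run the outer machines}{run a most loaded machine of $C$}
\caption{\PC~\cite{HSS}}
\end{algorithm}

\begin{theorem}\label{thm:center}
In the flow model, \PC has ratio $1$ on stars and ratio at most $\frac32$ on $K_4-e$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:max} to $C$ and the cliques $C\cup\{v\}$ for outer $v$, all with bound $0$. Let $\Phi>0$. If some $C\cup\{v\}$ with $a_v>0$ is active, we are done, since it is busy. Otherwise $C$ is active, so $A>0$. Also $B<1$, because $a_v\ge1$ would give $d_v\ge0$ and make $C\cup\{v\}$ active. Hence $C$ is busy.

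So all maximal cliques have delay at most $0$. In a star these are the edges. In $K_4-e$ every edge is a triangle minus one machine, so its delay is at most $1$. Lemma~\ref{lem:edge} gives both bounds. \qed
\end{proof}

\subsection{$K_3+e$}\label{sec:paw}
Recall that the triangle is $m_1m_2m_3$ and that $m_4$ is adjacent to $m_3$. We name cliques by their indices and write $M=\max\{a_1,a_2\}$ and $\{i,j\}=\{1,2\}$. Both algorithms of this section either run a nonempty $m_3$, or run $m_4$ together with a most loaded one of $m_1,m_2$. This gives the following property.
\begin{enumerate}[label=(B),leftmargin=3em]
\item The clique $\{1,2,3\}$ is busy if $M>0$, the clique $\{i,3\}$ is busy if $a_i>a_j$, and the clique $\{3,4\}$ is busy if $a_4>0$.
\end{enumerate}

\paragraph{Original Model.}
Here the invariants can be proved one after another. The first five are those of~\cite{HSS}. The sixth takes the place of the linear programs used there.

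\medskip
\begin{algorithm}[H]
\eIf{$a_3>\frac54$, or ($a_3>0$ and $a_4\le\frac54$ and $a_1+a_2\le1$)}{run $m_3$}{run $m_4$ and a most loaded one of $m_1,m_2$}
\caption{\PGo~\cite{HSS}}
\end{algorithm}

\begin{theorem}\label{thm:origUB}
On $K_3+e$ in the original model, \PGo keeps all loads at most $\frac94$.
\end{theorem}
\begin{proof}
For each bound we assume a violation and show that the clique is busy. Lemma~\ref{lem:max} then gives the bound.
\begin{enumerate}[label=(\arabic*),leftmargin=3em,itemsep=2pt]
\item $d_3\le\frac54$. Otherwise $a_3>\frac54$, so $s_3=1$.
\item $d_3+d_4\le\frac54$. Otherwise $a_4>0$ by (1), and (B) applies.
\item $d_4\le\frac54$. Otherwise $a_4>\frac54$, and $a_3<1$ by (2). So $s_3=0$ and $s_4=1$.
\end{enumerate}
By (2), $d_3>1$ implies $a_4<\frac54$. Therefore
\begin{equation}\tag{$*$}
d_3>1\text{ and }a_1+a_2<1\quad\Longrightarrow\quad s_3=1 .
\end{equation}
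\begin{enumerate}[label=(\arabic*),leftmargin=3em,itemsep=2pt,start=4]
\item $d_1+d_2+d_3\le1$. Otherwise (B) applies if $M>0$, and $(*)$ applies if $M=0$.
\item $d_1+d_2\le1$. Otherwise $a_1+a_2>1$, and $a_3<1$ by (4). So $s_3=0$ and $s_1+s_2=1$.
\item $d_i+d_3\le\frac32$. Otherwise $a_j<\frac12$ by (4). Now (B) applies if $a_i>a_j$, and $(*)$ applies if $a_i\le a_j$.
\item $d_i\le\frac54$. Otherwise $a_i>\frac54$, while $a_j<\frac34$ by (5) and $a_3<\frac54$ by (6). So $s_3=0$ and $s_i=1$.
\end{enumerate}
By (1), (3) and (7), every machine has delay at most $\frac54$ and hence load at most $\frac94$. \qed
\end{proof}

\begin{theorem}\label{thm:origLB}
On $K_3+e$ in the original model, every randomized online algorithm has ratio at least $\frac94$.
\end{theorem}
\begin{proof}
Let \Alg be $(2+r)$-competitive with $r<\frac14$. Choose an integer $N$ such that $\eps=1/N>0$ satisfies $r+\eps<\frac14$.

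For $v\ne3$ and an integer $T\ge1$, a \emph{transfer from $m_v$} starts at a time $t$ with $z_v=z_3=0$. Jobs of size $1$ arrive on $m_v$ and $m_3$ at time $t$. Then comes a \emph{stream} of length $T$: a job of size $\eps$ arrives on $m_v$ at each of the times $t+1+\eps,t+1+2\eps,\dots,t+1+T$. \Opt runs $m_3$ until time $t+1$ and $m_v$ afterwards, ending with $z_v=1$ and $z_3=0$. During the stream it can also serve machines not adjacent to $m_v$.

We claim that if $a_v+a_3\ge x$ before the transfer, then $a_3\ge x-r-\eps$ after it. The two machines receive load $T+2$ in time $T+1$, so they end with $a_v+a_3\ge x+1$. A second offline schedule spends $[t,t+1]$ on $m_v$ instead of $m_3$ and otherwise copies \Opt. It also respects the buffer size, and it ends with load $\eps$ on $m_v$. So a further job of size $1-\eps$ could arrive on $m_v$. This forces $a_v\le1+r+\eps$ and proves the claim.

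The input consists of phases, each starting with $z_3=z_4=0$. Let $x$ be the value of $a_3$ at the start of a phase.
\begin{enumerate}
\item Make a transfer from $m_4$ with $T=3$. In the first two time units of the stream, \Opt empties $m_1$ and $m_2$. Then each of these two machines receives a job of size $1$. At the end of the stream $a_1+a_2\ge1$, say $a_2\ge\frac12$. \Opt spends the last time unit on $m_2$. Now $z=(1,0,0,1)$ and $a_2+a_3\ge x+\frac12-r-\eps$.
\item Make a transfer from $m_2$ with $T=1$, in which \Opt also empties $m_4$. Now $z=(1,1,0,0)$ and $a_3\ge x+\frac12-2(r+\eps)$.
\end{enumerate}
Each phase raises $a_3$ by at least a fixed positive amount, so $a_3$ eventually exceeds $2+r$, a contradiction. \qed
\end{proof}

\paragraph{Flow Model.}
The algorithm of~\cite{HSS} stops $m_3$ when another machine is about to exceed load $\frac43$. Otherwise it runs $m_3$ if $a_3>\frac13$ or $M=0$, and in the remaining case \Greedy decides on the triangle. Up to ties, this is the following rule.\footnote{The pseudocode in~\cite{HSS} also names $m_3$ when the whole triangle is empty. As in the analysis given there, time that an empty $m_3$ cannot use goes to $m_4$.}

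\medskip
\begin{algorithm}[H]
\eIf{$\max\{M,a_4\}\le\frac43$ and $a_3>\min\{M,\frac13\}$}{run $m_3$}{run $m_4$ and a most loaded one of $m_1,m_2$}
\caption{\PG~\cite{HSS}}
\end{algorithm}
\medskip

Besides (B), we use only two properties. Both hold however ties are broken.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=2pt]
\item If $\max\{M,a_4\}<\frac43$ and $a_3>\min\{M,\frac13\}$, then $s_3=1$.
\item If $\max\{M,a_4\}>\frac43$ or $a_3<\min\{M,\frac13\}$, then $s_3=0$.
\end{enumerate}

\begin{theorem}\label{thm:flowUB}
On $K_3+e$ in the flow model, \PG keeps all loads at most $\frac43$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:max} to $\Phi=d_3+\Psi$, where
\[
\Psi=\max\bigl\{d_1+d_2,\ d_1-\tfrac23,\ d_2-\tfrac23,\ d_4-\tfrac13,\ -\tfrac13\bigr\}.
\]
The five terms belong to the cliques $\{1,2,3\}$, $\{1,3\}$, $\{2,3\}$, $\{3,4\}$ and $\{3\}$. Suppose that $\Phi>0$, and take the first case that applies.

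\smallskip\noindent\emph{Case 1: $\{1,2,3\}$ is active and $M>0$, or $\{3,4\}$ is active and $a_4>0$.}
This clique is busy by (B).

\smallskip\noindent\emph{Case 2: $\{i,3\}$ is active for some $i\in\{1,2\}$.}
From $\Psi\ge-\frac13$ we get $a_i\ge d_i\ge\frac13$. As Case 1 fails, $d_i+d_j<\Psi=d_i-\frac23$. Hence $a_j<\frac13\le a_i$, and $\{i,3\}$ is busy by (B).

\smallskip\noindent\emph{Case 3: otherwise.}
In an active clique all machines other than $m_3$ are now empty. So either $\Psi=-\frac13$, or $M=0$ and $\Psi\le0$. Both give $a_3\ge d_3>-\Psi\ge\min\{M,\frac13\}$. If $a_4\ge\frac43$, then $d_4-\frac13\ge0\ge\Psi$, and Case 1 would apply. If $a_i\ge\frac43$ for some $i\in\{1,2\}$, then $\Psi=-\frac13\le d_i-\frac23$, and Case 2 would apply. Thus $s_3=1$ by (F1), and all five cliques are busy.

\smallskip
Hence $\Phi\le0$ at all times. In particular $d_1+d_2+d_3\le0$, and the three edges at $m_3$ have delay at most $\frac23$. The same bound holds for the edge $\{1,2\}$ by Lemma~\ref{lem:max}: if $d_1+d_2>\frac23$, then $M>\frac13$ and $a_3\le d_3+1<\frac13$, so this edge is busy by (F2) and (B).

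Finally, a machine with load above $\frac43$ whose neighbors are all below $\frac43$ has speed $1$. For $m_3$ this is (F1), and for the others it follows from (F2) and (B). Lemma~\ref{lem:edge} with $R=\frac43$ finishes the proof. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
Every upper bound above comes from constant bounds on the delays of cliques, checked at a single moment. For $K_3+e$, the step that shortens the proof in both models is to bound the two triangle edges at $m_3$. We do not know whether invariants of this form yield the optimal ratio on larger graphs. Natural test cases are longer paths and the complete $k$-partite graphs for which Table~\ref{tab:results} leaves a gap.

\end{document}
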